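# A sharp step size condition for sieve estimation in ordinary differential equation models with a time-varying coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation in nonlinear ordinary differential equation (ODE) models with constant parameters and a time-varying coefficient. The coefficient is approximated by splines, and the ODE is solved by a Runge–Kutta method of order $p$ with step size $h$. Xue, Miao and Wu (2010) gave the condition $h=O(n^{-\lambda})$, $\lambda>1/(p\wedge4)$, for the numerical error to be negligible. For a range of spline dimensions that includes the rate-optimal one, we show that $h=o(n^{-1/\{2(p\wedge4)\}})$ suffices. We identify the numerical bias and prove that the new condition is necessary whenever its leading coefficient is nonzero, as it is in some model for every Runge–Kutta method. The time-varying coefficient may be too rough for the solver to attain its order. The estimator of the constant parameters is semiparametrically efficient under Gaussian errors of equal variance, and the coefficient is estimated at the optimal rate.

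## 1. Introduction

Dynamic processes in biology and engineering are often modeled by an ODE with constant parameters,
$$X'(t)=F\{t,X(t),\beta\},\qquad X(0)=x_0(\beta),\tag{1.1}$$
or with an additional time-varying parameter,
$$X'(t)=F\{t,X(t),\beta,\eta(t)\},\qquad X(0)=x_0(\beta).\tag{1.2}$$
Here $t\in[0,1]$, $X(t)\in\mathbb R^K$, $\beta\in\mathbb R^d$, $\eta$ is real-valued, and $F$ and $x_0$ are known. Estimation methods include nonlinear least squares (NLS) [Bard (1974)], smoothing methods [Brunel (2008)] and generalized profiling [Ramsay et al. (2007), Qi and Zhao (2010)]. NLS solves the ODE numerically at every trial parameter. Its cost therefore depends on how large a step size $h$ can be tolerated at sample size $n$.

Xue, Miao and Wu (2010), hereafter XMW, studied this question for a solver of order $p$ followed by cubic Hermite interpolation. Their Theorem 3.2 for (1.1) and their Theorem 4.3 for the spline sieve estimator in (1.2) give centered normal limits when $h=O(n^{-\lambda})$ with $\lambda>1/(p\wedge4)$.

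For constant parameters, more is now known. Bhaumik and Ghosal (2017) proved a Bernstein–von Mises theorem for the classical fourth-order method under $h=o(n^{-1/8})$, and indicated that the argument should extend to NLS. Kristensen and Salanié (2017) gave general bias expansions for approximate parametric estimators. Solver error in parametric ODE models is also studied by Capistrán, Christen and Donnet (2016), Dass et al. (2017) and Matsuda and Miyatake (2021). We know of no improvement of XMW's condition for (1.2).

The parametric arguments meet three obstacles in (1.2). A solver loses its order when $\eta$ has few derivatives. Recovering $\eta$ is ill-posed, so the solver must be stable in a weak norm on a space of growing dimension. Finally, the least favorable perturbation of $\eta$ typically has a point mass at $t=0$, which splines approximate slowly.

Our main result, Theorem 4.2, is the expansion
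$$\hat\beta_n-\beta_0=\mathcal I^{-1}\frac1n\sum_{i=1}^nS^*(t_i)^T\varepsilon_i+h^r\mathbf b+o_p(n^{-1/2}+h^r)\tag{1.3}$$
for the sieve estimator. Here $r$ is the order of the interpolated solver, which is $p\wedge4$ for the solvers of XMW. The linear term does not depend on the solver, and $\mathbf b$ is explicit. If $\mathbf b\ne0$, the numerical error is thus negligible exactly when $\sqrt n\,h^r\to0$. Our assumptions concern the model and the tuning parameters, and none is placed on derivatives of the numerical solution. They restrict the number of knots more than those of XMW do, and Remark 3 compares the two sets.

Section 2 treats identifiability and the information matrix. Section 3 describes the solver and the constant-parameter case. Section 4 contains the main results, Section 5 works out an example, and Section 6 discusses the scope of the results. All theorems are proved in the Appendix.

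## 2. Identifiability and information in ODE models

Write $\theta=(\beta,\eta)$, with true value $\theta_0$ and true trajectory $X_0$. The observable output is $m(\theta)=MX(\cdot,\theta)$ for a known matrix $M$, and $m_0=m(\theta_0)$. XMW's theory has $M=I$ and constant $x_0$.

Let $\phi$ be the density of the observation times. Put $\langle f,g\rangle=\int_0^1f^Tg\,\phi\,dt$, with norm $\|\cdot\|$. We write $\|\cdot\|_q$ for the $L^q[0,1]$ norm and $Jg(t)=\int_0^tg$. For $\varrho=\mu+\alpha$, with $\mu$ a nonnegative integer and $0<\alpha\le1$, $C^\varrho$ is the class of functions whose $\mu$th derivative is $\alpha$-Hölder.

**Definition 1.** The model is *identifiable at $\theta_0$ within* a set $\Theta$ if $\theta\in\Theta$ and $m(\theta)=m_0$ imply $\beta=\beta_0$ and $\eta=\eta_0$ almost everywhere.

Let $A$, $E$ and $G$ denote $F_x$, $F_\beta$ and $F_\eta$ along the true trajectory, and put $\Gamma=MG$. Under the assumptions of Section 4, $G$ is continuously differentiable and $\Gamma$ never vanishes. The derivative $z$ of the trajectory in the direction $(\xi,g)$ solves
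$$z'=Az+E\xi+Gg,\qquad z(0)=Dx_0(\beta_0)\xi.\tag{2.1}$$
Following Goh (1966), put $u=Jg$ and $w=z-Gu$. Then
$$w'=Aw+(AG-G')u+E\xi,\qquad w(0)=Dx_0(\beta_0)\xi.\tag{2.2}$$
This equation makes sense for every $u\in L^2$. Define a matrix function $S$ and an operator $\mathcal K$ by
$$S\xi+\mathcal Ku=M(Gu+w).$$
Then $\mathcal Ku=\Gamma u+\mathcal Vu$, where $\mathcal V$ is a Volterra operator with bounded kernel. The operator $|\Gamma|^{-2}\Gamma^T\mathcal K$ is the identity plus a Volterra operator. Hence $\|\mathcal Ku\|\asymp\|u\|_2$, and $\mathcal K$ has closed range.

**Definition 2.** Let $\mathcal Ku^*$ be the columnwise orthogonal projection of $S$ on the range of $\mathcal K$. The *efficient sensitivity* is $S^*=S-\mathcal Ku^*$, and the *information matrix* is $\mathcal I=\langle S^*,S^*\rangle$. In model (1.1), set $S^*=S$.

If $M=I$ and $x_0$ is constant, then $\mathcal I$ is singular exactly when some $\xi\ne0$ makes $E(t)\xi$ a multiple of $G(t)$ for every $t$. Indeed, $Gu+w=0$ forces $u=Jg$ for some $g$, and (2.1) then reads $E\xi+Gg=0$. The converse also follows from (2.1).

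Define the adjoint function $\psi$ by
$$-\psi'=A^T\psi+\sigma,\qquad\psi(1)=0,\qquad\sigma=\phi M^TS^*.$$
Integration by parts gives, for absolutely continuous $z$ with $z(0)=0$,
$$\langle S^*,Mz\rangle=\int_0^1\psi^T(z'-Az)\,dt.\tag{2.3}$$
Take $z$ from (2.1) with $\xi=0$. The left side vanishes for every $g$, so
$$\psi(t)^TG(t)=0\quad\text{for all }t.\tag{2.4}$$
This identity is why numerical errors in the direction $G$ have no first-order effect on $\hat\beta_n$.

## 3. ODE models with constant parameters

### 3.1. Measurement model and estimator

We observe $Y_i=m_0(t_i)+\varepsilon_i$ for $i=1,\dots,n$. Let $0=s_0<s_1<\cdots$ be a grid of $[0,1]$, with steps $h_j=s_{j+1}-s_j$ and $h=\max h_j$. The numerical solution starts at $x_0(\beta)$ and is given by
$$\tilde X(s_j+\tau h_j)=\tilde X(s_j)+h_j\sum_ib_i(\tau)k_{ji},\qquad0\le\tau\le1,\tag{3.1}$$
$$k_{ji}=F\Big\{s_j+c_ih_j,\ \tilde X(s_j)+h_j\sum_{i'}a_{ii'}k_{ji'},\ \beta,\ \eta(s_j+c_ih_j)\Big\}.$$
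The last argument is absent in (1.1). The method may be explicit or implicit. We take $c_i\in[0,1]$ and polynomials $b_i$ with $b_i(0)=0$ and $\sum_ib_i(\tau)=\tau$.

Let $\mathcal E(\tau)$ be the numerical minus the exact solution at $s+\tau h$, when both start from the same value at $s$. The solver has *order* $r\ge1$ if, for every smooth ODE, $\mathcal E(1)=O(h^{r+1})$ and $\sup_\tau|\mathcal E(\tau)|=O(h^r)$. Its principal error functions $P$ and $Q$ are defined by
$$\mathcal E(1)=h^{r+1}P+O(h^{r+2}),\qquad\int_0^1\mathcal E(\tau)\,d\tau=h^rQ+O(h^{r+1}).$$

A Runge–Kutta method of order $p$ with cubic Hermite interpolation has the form (3.1), after stages are added at the two ends of the step. It has $r=p\wedge4$. The Hermite remainder formula gives $Q=0$ for $p\le3$ and $Q=-X^{(4)}/720$ for $p\ge4$. More accurate interpolants give $r=p$ [Hairer, Nørsett and Wanner (1993), Section II.6].

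Put $\tilde m=M\tilde X$. The NLS estimator $\hat\beta_n$ minimizes $\sum_i|Y_i-\tilde m(t_i,\beta)|^2$ over a set $\mathcal B$.

### 3.2. Asymptotic properties

We use the following assumptions.

- **A1.** $\mathcal B$ is compact and convex, and $\beta_0$ is an interior point.
- **A2.** $F$ and $x_0$ are infinitely differentiable. The derivative $F_x$ is bounded whenever the arguments other than $x$ range over a compact set.
- **A3.** The $t_i$ are i.i.d. with a positive Lipschitz density $\phi$ on $[0,1]$. The $\varepsilon_i$ are i.i.d., independent of the $t_i$, centered and sub-Gaussian, with covariance $\Sigma$.
- **A4.** The solver has order $r$, the grid is nonrandom, and $h\to0$.

For both models, define
$$V=\mathcal I^{-1}\langle S^*,\Sigma S^*\rangle\mathcal I^{-1},\qquad\mathbf b=-\mathcal I^{-1}\int_0^1(\psi^TP+\sigma^TQ)\,dt,\tag{3.2}$$
with $P$ and $Q$ evaluated along the true trajectory.

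**Theorem 3.1.** *Suppose that A1–A4 hold, that (1.1) is identifiable at $\beta_0$ within $\mathcal B$, and that $\mathcal I$ is nonsingular. Then (1.3) holds on equally spaced grids. On arbitrary grids it holds with $O_p(h^r)$ in place of $h^r\mathbf b$.*

This theorem is a benchmark for the next section. We do not claim it as new, since it agrees in substance with Bhaumik and Ghosal (2017) and Kristensen and Salanié (2017).

## 4. ODE models with constant and time-varying parameters

### 4.1. Measurement model and estimator

The observations and the solver are as in Section 3.1. Set
$$\kappa=\begin{cases}1,&\text{if }F\text{ is affine in }\eta,\\2,&\text{otherwise.}\end{cases}$$
A time-varying infection rate or an external input usually gives $\kappa=1$. Fix $L>0$. Let $\mathcal A$ consist of the measurable functions bounded by $L$, required in addition to be $L$-Lipschitz if $\kappa=2$.

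Partition $[0,1]$ into $N$ nonrandom *knot intervals*, with lengths between two fixed positive multiples of $1/N$. Let $\mathbb S$ be the space of splines of degree $l$ on this partition with $l-1$ continuous derivatives. The sieve is $\Theta_n=\mathcal B\times(\mathbb S\cap\mathcal A)$. The estimator is any measurable global minimizer
$$\hat\theta_n=(\hat\beta_n,\hat\eta_n)\in\arg\min_{\theta\in\Theta_n}\sum_{i=1}^n|Y_i-\tilde m(t_i,\theta)|^2 .$$

### 4.2. Asymptotic properties

Put $\gamma=1\wedge(\varrho+1-\kappa)$, where $\varrho$ is the smoothness in B1.

- **B1.** $\eta_0\in C^\varrho$ with $\varrho>\kappa-1/2$, and $\|\eta_0^{(k)}\|_\infty<L$ for $0\le k<\kappa$. Also $l\ge\max(\kappa,\varrho-1)$.
- **B2.** The model is identifiable at $\theta_0$ within $\mathcal B\times\mathcal A$, $\Gamma(t)\ne0$ for all $t$, and $\mathcal I$ is nonsingular.
- **B3.** $N\asymp n^v$, where $\dfrac1{2(\varrho+1+\gamma)}<v<\dfrac1{2\kappa+2}$.
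- **B4.** $Nh\to0$ and $N^{\kappa+1/2}h^r\to0$.
- **B5.** The grid is equally spaced and contains the knots.

The interval in B3 always contains $1/(2\varrho+3)$. The second part of B4 is automatic if $r>\kappa$ or if $\sqrt n\,h^r=O(1)$.

Formula (3.2) needs an interpretation when $\eta_0$ is rough. The functions $P$ and $Q$ are polynomials in $\eta',\dots,\eta^{(r)}$. The derivative $\eta^{(r)}$ occurs only in $P$, through a constant multiple of $F_\eta\eta^{(r)}$, and we delete this term in view of (2.4). There are then three cases.

- If $\varrho>r-1$, what remains is an ordinary integral.
- If $r-2<\varrho\le r-1$, then $\eta_0^{(r-1)}$ occurs linearly. We read $\eta_0^{(r-1)}dt$ as $d\eta_0^{(r-2)}$, or as zero if $l=r-2$. The proof of Lemma 3 shows that the Stieltjes integral exists.
- If $\varrho\le r-2$, then B3 and B4 already force $\sqrt n\,h^r\to0$, and we set $\mathbf b=0$.

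**Theorem 4.1.** *Under A1–A4 and B1–B5, $\hat\beta_n$ is consistent and*
$$\|\hat\eta_n-\eta_0\|_2=O_p\big(N^{-\varrho}+N^{3/2}n^{-1/2}+Nh^r\big).$$

For $v=1/(2\varrho+3)$ and $\sqrt n\,h^r=O(1)$, the rate is $n^{-\varrho/(2\varrho+3)}$. It cannot be improved in general, because the equation $X_1'=\eta$ poses the problem of estimating the derivative of a $C^{\varrho+1}$ regression function [Stone (1982)].

**Theorem 4.2.** *Under A1–A4 and B1–B5, the expansion (1.3) holds. Consequently:*

*(i) if $\sqrt n\,h^r\to c\in[0,\infty)$, then $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(c\,\mathbf b,V)$;*

*(ii) if $\sqrt n\,h^r\to\infty$, then $h^{-r}(\hat\beta_n-\beta_0)\xrightarrow{p}\mathbf b$;*

*(iii) if $\mathbf b\ne0$, then $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,V)$ if and only if $\sqrt n\,h^r\to0$.*

For a smooth coefficient, the grid need not be equally spaced or contain the knots.

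**Theorem 4.3.** *Assume A1–A4, B1–B4, $\varrho>r$ and $N^{r+1}h^r\to0$. On any grid with maximum step size $h$, the conclusions of Theorem 4.1 hold, and (1.3) holds with $O_p(h^r)$ in place of $h^r\mathbf b$. In particular, for $v=1/(2\varrho+3)$, the single step size condition $\sqrt n\,h^r\to0$ gives $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,V)$.*

**Proposition 1.** *For every Runge–Kutta method of exact order $p$ with cubic Hermite interpolation, there is a model satisfying A1–A3, B1 and B2, with infinitely differentiable $\eta_0$, in which $\mathbf b\ne0$.*

**Remark 1.** Let $h\asymp n^{-\lambda}$. Knots satisfying B3–B5 and giving the limit $N(0,V)$ can be chosen whenever
$$\lambda>\frac1{2\min(r,\ \varrho+1+\gamma)}.$$
Since $\varrho+1+\gamma>2$, this bound is below XMW's exponent $1/(p\wedge4)$ in every case allowed by B1. Some lower bounds on $\lambda$ are listed below.

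| Solver | Smoothness | XMW | Theorem 4.2 |
|---|---|---|---|
| Euler | any allowed by B1 | $1$ | $1/2$ |
| Trapezoidal | any allowed by B1 | $1/2$ | $1/4$ |
| Fourth order | $\varrho=1$, $F$ affine in $\eta$ | $1/4$ | $1/6$ |
| Fourth order | $\varrho\ge2$ | $1/4$ | $1/8$ |

**Remark 2.** The numerical solution at $\theta_0$ need not be accurate to order $n^{-1/2}$. Over a ball of $C^\varrho$, the worst-case error of a solver for $X_1'=\eta$ is at least of order $h^\varrho$, as one sees by placing bumps between its evaluation points. For $\varrho=2$, $r=4$ and $1/8<\lambda<1/4$, this exceeds $n^{-1/2}$, yet Theorem 4.2 gives the centered limit.

**Remark 3.** For $\kappa=2$, the lower bound in B3 is that of XMW's assumption B7, and for $\kappa=1$ it is no larger. Our upper bound is smaller than their $v<1/2$, and our sieve has a fixed bound $L$. We also take $F$ and $\phi$ smoother, require $\Gamma\neq0$ and $Nh\to0$, and need $\varrho>3/2$ when $F$ is not affine in $\eta$. Section 5.2 shows why $N$ and $h$ are linked.

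Our $V$ differs from their $\mathbf V_2$. Their calculation treats the derivative with respect to $\eta$ as multiplication by a function of $t$, whereas (2.1) shows that it is an integral operator. The same point explains why the rate in Theorem 4.1 is slower than the one stated in their Theorem 4.2.

**Remark 4.** Suppose that $\varepsilon\sim N(0,\sigma_0^2I)$. The score for $\beta$ is $\sigma_0^{-2}S^T\varepsilon$, and the closed span of the scores for $\eta$ is $\{(\mathcal Ku)^T\varepsilon:u\in L^2\}$. The efficient score is therefore $\sigma_0^{-2}S^{*T}\varepsilon$. By (1.3), $\hat\beta_n$ is semiparametrically efficient when $\sqrt n\,h^r\to0$.

## 5. A worked example

Consider $X_1'=\eta$, $X_2'=X_1+\beta$, with $X(0)=0$, $M=I$, $\phi=1$ and $\Sigma=\sigma_0^2I$.

### 5.1. Information and numerical bias

Here $S=(0,t)^T$ and $\mathcal Ku=(u,Ju)^T$. With $y(t)=\sinh t/\cosh1$, direct substitution gives
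$$u^*=1-y',\qquad S^*=(y'-1,\ y)^T,\qquad\psi=(0,\ 1-y')^T,\qquad\mathcal I=1-\tanh1.$$
Since $u^*(0)\ne0$, the least favorable perturbation of $\eta$ has a point mass at zero.

The classical fourth-order method replaces $h^2\int_0^1(1-\tau)\eta(s+\tau h)\,d\tau$ by $h^2\{\eta(s)+2\eta(s+h/2)\}/6$. So the second component of $P$ is $-\eta'''/720$. Hermite interpolation gives $Q=-(\eta''',\eta'')^T/720$. The third derivatives cancel in (3.2), and for $\varrho>2$,
$$\mathbf b=\frac{e}{720}\int_0^1\eta_0''(t)\sinh t\,dt .$$
Under the assumptions of Theorem 4.2, $h=o(n^{-1/8})$ is thus necessary and sufficient for every strictly convex $\eta_0$.

### 5.2. Knots finer than the grid

Now use Kutta's fourth-order $3/8$ rule, with nodes $0,1/3,2/3,1$, and let $Nh\to\infty$. For large $n$, the support of each B-spline contains at most one node. Hence some $\eta\in\mathbb S\cap\mathcal A$ takes the values $0,L,-L,0$ at the nodes of every step.

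Starting from $X_1=0$, the stage values of $X_1$ are $0,0,hL,-2hL$. The step leaves $X_1$ at zero and adds $h\beta+h^2L/8$ to $X_2$. For $\beta=-hL/8$, all grid values therefore vanish, and the interpolant is
$$\tilde X(s_j+\tau h)=\big(0,\ h\beta\,\tau(1-\tau)(1-2\tau)\big)^T=O(h^2).$$

Let $\theta_0=0$ and $1/4<\lambda<v<1/2$, a range that XMW allow. The residual sums of squares at this point and at $\theta_0$ differ by $O_p(\sqrt n\,h^2+nh^4)=o_p(1)$, although $\sqrt n|\beta|\to\infty$. If the parameter bounds are removed, the fit is a linear regression. The same direction then shows that $\hat\beta_n$, when unique, has conditional variance at least $\sigma_0^2/(nh^2)$.

## 6. Discussion

The sieve estimator tolerates the same step size as the parametric estimator, provided that the grid resolves an admissible set of knots. The proof uses two cancellations. The time-varying coefficient absorbs the leading quadrature error, by (2.4). The next terms involving high derivatives of the spline telescope along the grid.

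Several questions remain. Sharpness is proved for the step size given B3 and B4, and we do not claim that the range of $v$ is maximal. When $\varrho+1+\gamma<r$, the exponent in Remark 1 is set by the knots and might be lowered by a different sieve. We also require $MF_\eta\ne0$. This covers full observation when $F_\eta\neq0$, but it excludes the clinical application of XMW, in which the infection rate cancels from the derivatives of both measured outputs.

## Appendix: Proofs

Until the proof of Theorem 4.3, assume A1–A4 and B1–B5. Constants do not depend on $n$, and statements are for large $n$. By A2 and Gronwall's inequality, the exact solutions, numerical solutions and stage values stay in a fixed compact set. Put
$$H=N^{-1},\quad\epsilon_0=h^r+H^{\varrho+1},\quad\omega_n=H^{\varrho+1+\gamma},\quad\nu_n=\sqrt{N\log n/n},\quad\epsilon_n=\epsilon_0+\nu_n.$$
The assumptions give
$$H^{2\varrho+2-\kappa}\le\omega_n=o(n^{-1/2}),\qquad H^{-\kappa-1/2}\epsilon_n\to0,\qquad H^{-\kappa}\epsilon_n^2=o(n^{-1/2}+h^r).\tag{A.1}$$

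We use three standard spline facts [Schumaker (1981)].

- A polynomial $f$ of bounded degree on a knot interval $\Delta$ satisfies the inverse inequality $\sup_\Delta|f^{(k)}|\lesssim H^{-k-1/q}\|f\|_{L^q(\Delta)}$.
- B-splines form a nonnegative partition of unity, and $\|\sum_id_iB_i\|_2^2\asymp H\sum_id_i^2$.
- A $C^{\varrho+1}$ function is within $O(H^{\varrho+1})$, uniformly, of a spline of degree $l+1$.

Call a sequence $\eta\in\mathbb S$ *regular* if $\|J(\eta-\eta_0)\|_\infty=O(H^{\varrho+1})$. Regular sequences exist by the third fact, applied to $J\eta_0$. Write $\varrho=\mu+\alpha$ as in Section 2. Comparing $J\eta$ with a Taylor polynomial of $J\eta_0$ on each knot interval, the inverse inequality gives
$$\|\eta^{(k)}-\eta_0^{(k)}\|_\infty\lesssim H^{\varrho-k}\quad(k\le\mu),\qquad\|\eta^{(k)}\|_\infty\lesssim H^{\varrho-k}\quad(\mu<k\le l).\tag{A.2}$$
In particular $\eta\in\mathcal A$. Fix one regular sequence $\eta_n$, and set $\theta_n=(\beta_0,\eta_n)$ and $R=m_0-\tilde m(\theta_n)$.

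**Lemma 1.** *The functions $u^*$, $S^*$, $\sigma$ and $\psi'$ belong to $C^\gamma$. Moreover, $\|S\xi+\mathcal Ku\|\asymp|\xi|+\|u\|_2$.*

*Proof.* The chain rule and B1 give $A,G'\in C^\gamma$. Differentiating (2.4) gives $\phi\,\Gamma^TS^*=(G'-AG)^T\psi$ almost everywhere. Hence
$$|\Gamma|^2u^*=\Gamma^T(S-\mathcal Vu^*)-\phi^{-1}(G'-AG)^T\psi .$$
The right side is bounded, so $u^*$ and $S^*$ are bounded. Then $\psi$ is Lipschitz, and so is $\mathcal Vu^*$ by (2.2). The display now gives $u^*\in C^\gamma$, and the other regularity claims follow. The last claim follows from $\|S\xi+\mathcal Ku\|^2=\xi^T\mathcal I\xi+\|\mathcal K(u+u^*\xi)\|^2$. ∎

We next describe the local error. On a step, a spline has the form $\eta(s+\tau h)=\pi(\tau)=\sum_{k=0}^ly_k\tau^k/k!$, with $y_k=h^k\eta^{(k)}(s+)$. If the step starts at $x$, then $\mathcal E(\tau)$ is a smooth function of $(\tau,h,s,x,\beta,y)$. It vanishes at $h=0$, where its derivative in $h$ is
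$$\sum_ib_i(\tau)F\{s,x,\beta,\pi(c_i)\}-\int_0^\tau F\{s,x,\beta,\pi(\tau')\}\,d\tau'.$$
This derivative vanishes when $y_1=\dots=y_l=0$, and it is linear in $(y_1,\dots,y_l)$ if $\kappa=1$.

Write $\mathcal E$ as $h$ times this derivative plus $h^2$ times a smooth function. Expanding both in $(h,y_1,\dots,y_l)$ to degree $r$ gives
$$\mathcal E(\tau)=\sum c(\tau,s,x,\beta,y_0)\,h^iy_{k_1}\cdots y_{k_e}+O\Big\{h^{3-\kappa}\big(h+\max_{k\ge1}|y_k|\big)^{r+1}\Big\}.\tag{A.3}$$
The sum runs over finitely many distinct monomials, with $i\ge1$, $e\ge0$ and all $k_a\ge1$. The coefficients are smooth. Call $i+k_1+\dots+k_e$ the *weight* of a term. The expansion has two properties.

**(P1)** The terms with $i=1$ and $e\le1$ are $hq_k(\tau)F_\eta y_k$, $1\le k\le l$, where
$$k!\,q_k(\tau)=\sum_ib_i(\tau)c_i^k-\frac{\tau^{k+1}}{k+1}.$$
If $\kappa=1$, no other term has $i=1$.

**(P2)** Every nonzero term has weight at least $r$, and at least $r+1$ when $\tau=1$. The terms of weight $r+1$ at $\tau=1$ give $P$. The terms of weight $r$, integrated over $\tau$, give $Q$.

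Property (P1) follows from the displayed derivative. For (P2), substitute $y_k=h^kz_k$ with $z$ fixed. This is the local error for a smooth ODE with a polynomial input, and the remainder is $O(h^{r+2})$. Now compare powers of $h$ and $z$.

Let $y_{kj}$ be the value of $y_k$ on step $j$. By B5 and continuity of $\eta^{(k-1)}$,
$$y_{k-1,j+1}-y_{k-1,j}=\sum_{i=k}^l\frac{y_{ij}}{(i-k+1)!},\qquad1\le k\le l.$$
Inverting this triangular system gives the Euler–Maclaurin type identity
$$y_{kj}=\sum_{i=k-1}^{l-1}d_{ki}(y_{i,j+1}-y_{ij}),\qquad d_{k,k-1}=1,\tag{A.4}$$
with absolute constants $d_{ki}$.

**Lemma 2.** *(i) $\sup_{\theta\in\Theta_n}\|\tilde X(\theta)-X(\theta)\|_\infty=o(H^\kappa)$.*

*(ii) For regular $\eta$, $\|\tilde X(\beta_0,\eta)-X(\beta_0,\eta)\|_\infty\lesssim\epsilon_0$ and $\|X(\beta_0,\eta)-X_0\|_\infty\lesssim H^{\varrho+1}$. In particular, $\|R\|_\infty\lesssim\epsilon_0$.*

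*Proof.* Let $\theta\in\Theta_n$. Suppose, for an integer $\mu'\geq\kappa-1$ and some $\zeta\le1$, that $|y_{kj}|\lesssim h^k$ for $k\le\mu'$ and $|y_{kj}|\lesssim\zeta$ for $k>\mu'$. Call the latter factors *high*. We show that
$$\|\tilde X(\theta)-X(\theta)\|_\infty\lesssim h^r+h\zeta+h^{2-\kappa}\zeta^2.\tag{A.5}$$

Let $\mathcal E_j$ be the local error of the step started at $X(s_j,\theta)$. The global errors at the grid points satisfy $e_{j+1}=e_j+O(h|e_j|)+\mathcal E_j(1)$. Summation and Gronwall's inequality give
$$\max_j|e_j|\lesssim\max_{j'}\Big|\sum_{j<j'}\mathcal E_j(1)\Big|.$$
Insert (A.3). The contributions are as follows.

- Terms without a high factor contribute $O(h^r)$, by (P2).
- Terms with at least two high factors contribute $O(h^{2-\kappa}\zeta^2)$, by (P1).
- The remainder contributes $O(h^{r+1}+h^{2-\kappa}\zeta^2)$.
- Terms with one high factor, whose other factors have total weight at least two, contribute $O(h\zeta)$.

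There remain the terms $hq_k(1)F_\eta y_{kj}$ with $y_k$ high and $k\ge r$. By (A.4), partial sums of $y_{kj}$ are $O(h^{k-1}+\zeta)$. By the definition of $\mathcal A$, $F_\eta$ is Lipschitz along the trajectory. Summation by parts bounds these terms by $O(h^r+h\zeta)$.

Inside step $j$, the global error is $e_j+O(h|e_j|)+\mathcal E_j(\tau)$, and $|\mathcal E_j(\tau)|\lesssim h^r+h\zeta$. This proves (A.5).

For (i), the inverse inequality allows $\mu'=\kappa-1$ and $\zeta=h^\kappa/H$. The bound is then $O(h^r+h^\kappa)=o(H^\kappa)$, by B4. For the first part of (ii), (A.2) allows $\mu'=\mu$ and $\zeta=H^\varrho$.

Finally, let $z=X(\beta_0,\eta)-X_0$. Then
$$z'=G(\eta-\eta_0)+O\{|z|+(\kappa-1)H^{2\varrho}\}.$$
Integration by parts gives $\int_0^tG(\eta-\eta_0)=O(H^{\varrho+1})$. Gronwall's inequality completes the proof. ∎

The next lemma gains a factor $H^\gamma$ in the direction that matters for $\beta$. It starts from the adjoint representation of global error, a standard device in numerical analysis and optimal control [Cao and Petzold (2004), Hager (2000)].

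We also need a theorem of Young (1936). If $w\in C^\gamma$, $f\in C^{\alpha'}$ and $\alpha'+\gamma>1$, then all Riemann–Stieltjes sums for $\int w\,df$ are bounded by $C\|w\|_{C^\gamma}\|f\|_{C^{\alpha'}}$, and they converge as the mesh tends to zero.

**Lemma 3.** *For every regular sequence $\eta$,*
$$\langle S^*,m_0-\tilde m(\beta_0,\eta)\rangle=h^r\mathcal I\mathbf b+o(h^r)+O(\omega_n).$$

*Proof.* For $z=X(\beta_0,\eta)-X_0$, Lemma 2 and (A.2) give
$$z'-Az=G(\eta-\eta_0)+O(H^{2\varrho+2-\kappa}).$$
By (2.3) and (2.4),
$$\langle S^*,Mz\rangle=O(\omega_n).\tag{A.6}$$

Now let $e=\tilde X(\beta_0,\eta)-X(\beta_0,\eta)$, and let a subscript $j$ denote evaluation at $s_j$. Lemmas 1 and 2 give
$$\begin{aligned}
e_{j+1}&=(I+hA_j)e_j+\mathcal E_j(1)+O(hH^\gamma\epsilon_0),\\
e(s_j+\tau h)&=e_j+\mathcal E_j(\tau)+O(h\epsilon_0),\\
\psi_j&=(I+hA_j)^T\psi_{j+1}+h\sigma_j+O(h^{1+\gamma}).
\end{aligned}$$
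Sum the increments of $\psi_j^Te_j$, which vanishes at both ends. This yields
$$\int_0^1\sigma^Te\,dt=\sum_j\Big\{\psi_{j+1}^T\mathcal E_j(1)+h\sigma_j^T\int_0^1\mathcal E_j(\tau)\,d\tau\Big\}+O(H^\gamma\epsilon_0).\tag{A.7}$$
The last term is $o(h^r)+O(\omega_n)$.

Insert (A.3), and call $y_k$ high if $k>\mu$. High factors are $O(H^\varrho)$. Counting the explicit $h$ in (A.7), every term has weight at least $r+1$. The remainder in (A.3) contributes $o(h^r)+O(\omega_n)$. Terms with two or more high factors contribute $O(h^{2-\kappa}H^{2\varrho})=O(\omega_n)$. Terms with one high factor and remaining weight at least three contribute $O(h^2H^\varrho)=O(\omega_n)$. Three kinds of terms are left.

*(a) No high factor.* Terms of weight above $r+1$ contribute $O(h^{r+1})$. Those of weight $r+1$ give $h^r$ times a Riemann sum. By (A.2), this sum converges to the integral of the terms of $\psi^TP+\sigma^TQ$ that involve only $\eta_0,\dots,\eta_0^{(\mu)}$.

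*(b) One high factor $y_k$ and remaining weight two.* Here $k\ge r-1$. The remaining factor is $h^2$ or, only if $\kappa=2$, $hy_1=h^2\eta'(s_j)$. Evaluating the coefficient of $h^2y_k$ along the true trajectory changes it by $O(H^\gamma)$. So, up to $O(hH^{\gamma+\varrho})=O(\omega_n)$, the contribution is
$$h^2\sum_jw(s_j)y_{kj},\tag{A.8}$$
for a fixed function $w\in C^\gamma$.

Apply (A.4) to (A.8). For Lipschitz $f$,
$$\Big|\sum_jw(s_j)\{f(s_{j+1})-f(s_j)\}\Big|\lesssim H^{\gamma-1}\|f\|_\infty+H^\gamma\|f'\|_\infty.$$
To see this, replace $w$ by its piecewise linear interpolant at the knots and sum by parts. Take $f=h^i\eta^{(i)}$ with $\mu<i\le l-1$. By (A.2), these parts of (A.8) are $O(h^2H^{\varrho+\gamma-1})=O(\omega_n)$.

The only other part has $i=\mu$, and it occurs when $k=\mu+1\le l$. In that case $\eta^{(\mu)}$ is bounded in $C^\alpha$: use the second bound in (A.2) for increments shorter than $H$, and the first for longer ones. Since $\eta^{(\mu)}\to\eta_0^{(\mu)}$ uniformly, it converges in $C^{\alpha'}$ for every $\alpha'<\alpha$. Also $\alpha+\gamma>1$, because either $\gamma=1$ or $\gamma=\alpha>1/2$. By Young's theorem, this part equals
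$$h^{k+1}\Big\{\int_0^1w\,d\eta_0^{(\mu)}+o(1)\Big\}.$$
It is $o(h^r)$ unless $k=r-1=\mu+1$. In that case it is the Stieltjes term in the definition of $\mathbf b$.

*(c) One high factor and remaining weight one.* These terms are $hq_k(1)\psi_{j+1}^TF_\eta\,y_{kj}$ with $k\ge r$. By Lemma 2 and (A.2), $F_\eta=G_j+O(H^{1+\gamma})$. By (2.4) and Lemma 1,
$$\psi_{j+1}^TF_\eta=h\,\psi'(s_j)^TG_j+O(H^{1+\gamma}).$$
Up to $O(\omega_n)$, the contribution thus has the form (A.8) with $k\ge r$. It is therefore $o(h^r)+O(\omega_n)$.

If $\varrho>r-2$, these contributions add up to $-h^r\mathcal I\mathbf b+o(h^r)+O(\omega_n)$. If $\varrho\le r-2$, their total is $O(h^r+\omega_n)=O(\omega_n)$. Together with (A.6), this proves the lemma. ∎

Let $\mathbb U=J\mathbb S$, the splines of degree $l+1$ that vanish at zero. Let $B_0,B_1,\dots$ be the B-splines of degree $l+1$ with full knot multiplicity at the endpoints. Then $B_0(0)=1$, $B_0$ is supported on the first knot interval, and the $B_i$ with $i\ge1$ span $\mathbb U$.

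**Lemma 4.** *There is a linear bijection $T:\mathbb U\to\mathbb S$ with the following properties. Identify $\delta=(\xi,u)$ with the direction $(\xi,g)$, where $g=Tu$, and put $\|\delta\|=|\xi|+\|u\|_2$. Let $q\in\{1,2,\infty\}$.*

*(i) $g=f'$ for a spline $f$ with $\|f\|_q\lesssim\|u\|_q$, and $\|u\|_2\lesssim\|g\|_2$.*

*(ii) Write $D_n\delta=S_n\xi+\mathcal K_nu$ for $D\tilde m(\theta_n)\delta$. Then*
$$\|D_n\delta-S\xi-\mathcal Ku\|_q\lesssim H^\gamma(|\xi|+\|u\|_q)+h\|u'\|_q .$$

*(iii) Uniformly in $\theta\in\Theta_n$,*
$$\|D^2\tilde m(\theta)[\delta_1,\delta_2]\|_\infty\lesssim H^{-\kappa}\|\delta_1\|\|\delta_2\|,$$
$$\|D^2\tilde m(\theta)[\delta,\delta]\|_\infty\lesssim\|\delta\|\big(\|\delta\|+\|g\|_2+\|g^{(\kappa-1)}\|_2\big).$$

*Proof.* (i) Let $J_hg$ be the output of the solver for $U'=g$, $U(0)=0$. Its error over step $j$ is $h\sum_{k\ge1}q_k(1)y_{kj}$, with $y_{kj}$ formed from $g$. By (A.4),
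$$J_hg(s_j)-Jg(s_j)=\chi_j(g)-\chi_0(g),$$
where $\chi_j(g)$ is a fixed linear combination of the numbers $h^{i+1}g^{(i)}(s_j)$, $0\le i<l$. Thus $|\chi_j(g)|\lesssim h\sup_\Delta|g|$ for a knot interval $\Delta$ containing $s_j$.

Define
$$f=u-\frac{\chi_0(u')}{1+\chi_0(B_0')}B_0,\qquad Tu=f'.$$
This is well defined because $\chi_0(B_0')=O(h/H)$. It makes $f(0)+\chi_0(f')=0$, so that $J_hg(s_j)=f(s_j)+\chi_j(g)$. On each knot interval $\Delta$ we obtain
$$\sup_\Delta\big(|f-u|+H|g-u'|+|J_hg-u|\big)\lesssim h\sup_\Delta|u'|.\tag{A.9}$$
Since $h/H\to0$, this gives $\|g\|_2\asymp\|u'\|_2\ge\|u\|_2$. Hence $T$ is injective, and it is bijective by dimension. The bound on $f$ follows from the inverse inequality.

(ii) First take any $\theta\in\Theta_n$. Let $z=D\tilde X(\theta)\delta$ and $U=J_hg$, and let $g_j^*$ be the supremum of $|g|$ on step $j$. Put $\tilde G_j=F_\eta\{s_j,\tilde X(s_j),\beta,\eta(s_j)\}$. By the definition of $\mathcal A$, both $\tilde G_{j+1}$ and the values of $F_\eta$ at the stages of step $j$ equal $\tilde G_j+O(h)$.

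Differentiate (3.1). The derivatives of the stage values are $z_j+O\{h(|z_j|+|\xi|+g_j^*)\}$, and
$$\begin{aligned}z(s_j+\tau h)={}&z_j+h\sum_ib_i(\tau)\big(F_x^{ji}z_j+F_\beta^{ji}\xi\big)+\tilde G_j\{U(s_j+\tau h)-U_j\}\\&+O\{h^2(|z_j|+|\xi|+g_j^*)\},\end{aligned}\tag{A.10}$$
where superscripts denote evaluation at a stage. Hence $\tilde w_j=z_j-\tilde G_jU_j$ satisfies
$$\begin{aligned}\tilde w_{j+1}={}&\tilde w_j+h\sum_ib_i(1)\big\{F_x^{ji}(\tilde w_j+\tilde G_jU_j)+F_\beta^{ji}\xi\big\}-(\tilde G_{j+1}-\tilde G_j)U_j\\&+O\{h^2(|z_j|+|\xi|+g_j^*)\}.\end{aligned}\tag{A.11}$$
By (A.9) and the inverse inequality, $\sum_jh^2g_j^*\lesssim h\|u'\|_1\lesssim\|u\|_1$, and $\sum_jh|U_j|^q\lesssim\|u\|_q^q$ for $q=1,2$. Gronwall's inequality therefore gives
$$\max_j|\tilde w_j|\lesssim|\xi|+\|u\|_1,\qquad\sum_jh|z_j|^2\lesssim\|\delta\|^2.\tag{A.12}$$

Now let $\theta=\theta_n$. By Lemma 2, (A.2) and the chain rule, the quantities
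$$F_x^{ji},\qquad F_\beta^{ji},\qquad\tilde G_j,\qquad(\tilde G_{j+1}-\tilde G_j)/h$$
are within $O(H^\gamma)$ of $A$, $E$, $G$ and $G'$, respectively, throughout step $j$. Subtract (2.2), integrated over that step, from (A.11). By (A.9), $\sum_j\int_{s_j}^{s_{j+1}}|U_j-u|\lesssim h\|u'\|_1$. Gronwall's inequality gives
$$\max_j|\tilde w_j-w(s_j)|\lesssim H^\gamma(|\xi|+\|u\|_1)+h\|u'\|_1.$$
Inside a step, (A.10) reads $z(t)=\tilde w_j+\tilde G_jU(t)+O(h|z_j|+h|\xi|+h^2g_j^*)$. Comparing this with $w(t)+G(t)u(t)$ and using (A.9) proves (ii).

(iii) The second derivative solves the linearized scheme with initial value $O(|\xi_1||\xi_2|)$. Its forcing at each stage is the Hessian of $F$ in $(x,\beta,\eta)$, applied to the two first variations. By Gronwall's inequality, the Cauchy–Schwarz inequality and (A.12), its supremum is at most a constant times
$$\|\delta_1\|\|\delta_2\|+\|\delta_1\|\|g_2\|_2+\|\delta_2\|\|g_1\|_2+(\kappa-1)\|g_1\|_2\|g_2\|_2 .$$
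The first bound follows from $\|g\|_2\lesssim H^{-1}\|u\|_2$. The second follows from (i) and the interpolation inequality $\|f'\|_2^2\lesssim\|f\|_2(\|f\|_2+\|f''\|_2)$. ∎

Lemmas 1 and 4, the inverse inequality and $h/H\to0$ imply, uniformly in $u\in\mathbb U$ and $\delta$,
$$\|(\mathcal K_n-\mathcal K)u\|_q=o(1)\|u\|_q,\qquad\|D_n\delta\|\asymp\|\delta\|,\qquad\|D_n\delta\|_\infty\lesssim N^{1/2}\|\delta\|.\tag{A.13}$$
Let $\Pi$ be the orthogonal projection on $\mathcal K_n\mathbb U$, and put $S_n^*=(I-\Pi)S_n$.

The next proof adapts the supremum norm stability of spline projections, which Huang (2003) used to control bias in spline regression. We need the following theorem of Demko, Moss and Smith (1984). The inverse of a positive definite band matrix has entries bounded by $C\vartheta^{|i-k|}$, where $C$ and $\vartheta<1$ depend only on the bandwidth and on positive upper and lower bounds for the spectrum.

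**Lemma 5.** *$\|S_n^*-S^*\|\to0$, and $\langle S_n^*,R\rangle=h^r\mathcal I\mathbf b+o(h^r)+O(\omega_n)$.*

*Proof.* We work column by column. Let $\bar u=\sum_{i\ge1}u^*(\tau_i)B_i$, with $\tau_i$ in the support of $B_i$. Since $u^*\in C^\gamma$, and omitting $B_0$ affects only one knot interval,
$$\|\bar u\|_\infty\lesssim1,\qquad\|\bar u-u^*\|_1\lesssim H^\gamma,\qquad\|\bar u'\|_1\lesssim H^{\gamma-1}.$$
By Lemma 4(ii), $\bar S=S_n-\mathcal K_n\bar u$ is uniformly bounded and
$$\|\bar S-S^*\|_1\lesssim H^\gamma.\tag{A.14}$$
So $\bar S\to S^*$ in $L^2$. As $S^*$ is orthogonal to the range of $\mathcal K$, (A.13) gives $\|\Pi S^*\|\to0$. The first claim follows, because $S_n^*=(I-\Pi)\bar S$.

Write $\Pi R=\mathcal K_nu_R$, so that $\|u_R\|_2\lesssim\epsilon_0$. In the equations $\langle\mathcal K_nu_R,\mathcal K_nB_i\rangle=\langle R,\mathcal K_nB_i\rangle$, use (A.13), $\|B_i\|_1\lesssim H$ and $\|\mathcal Vu\|_\infty\lesssim\|u\|_1$. This gives
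$$\Big|H^{-1}\int|\Gamma|^2\phi\,u_RB_i\Big|\lesssim\|R\|_\infty+\|u_R\|_1+o(1)\|u_R\|_\infty,\qquad i\ge1.$$
The matrix with entries $H^{-1}\int|\Gamma|^2\phi B_iB_k$ is banded, and its spectrum lies in a fixed compact subset of $(0,\infty)$. Its inverse therefore has bounded absolute row sums. It follows that $\|u_R\|_\infty\lesssim\epsilon_0$. By (A.14),
$$\langle S_n^*,R\rangle=\langle\bar S,R-\mathcal K_nu_R\rangle=\langle S^*,R\rangle-\langle S^*,\mathcal K_nu_R\rangle+O(H^\gamma\epsilon_0).$$

Lemma 3 handles the first term. For the second, put
$$\Lambda_n=\max\{|\langle S^*,\mathcal K_nu\rangle|:u\in\mathbb U,\ \|u\|_\infty\le1\}.$$
By (A.13), $\Lambda_n\to0$. If $u$ attains the maximum, then $\eta_n+H^{\varrho+1}Tu$ is regular by Lemma 4(i). Apply Lemma 3 to this sequence and to $\eta_n$, and subtract. The Taylor remainder is $O(H^{2\varrho+2-\kappa})$ by Lemma 4(iii), so
$$H^{\varrho+1}\Lambda_n=o(h^r)+O(\omega_n).$$
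Consequently $|\langle S^*,\mathcal K_nu_R\rangle|\lesssim(h^r+H^{\varrho+1})\Lambda_n=o(h^r)+O(\omega_n)$. ∎

Write $\langle f,g\rangle_n=n^{-1}\sum_if(t_i)^Tg(t_i)$, with seminorm $\|\cdot\|_n$, and $\langle f,\varepsilon\rangle_n=n^{-1}\sum_if(t_i)^T\varepsilon_i$.

**Lemma 6.** *(i) Let $\theta\mapsto f_\theta$ be a nonrandom map on $\Theta_n$ that is Lipschitz from the norm of Lemma 4 to the supremum norm, with constant at most a power of $n$. With probability tending to one, for all $\theta$,*
$$|\langle f_\theta,\varepsilon\rangle_n|\lesssim\nu_n(\|f_\theta\|_n+n^{-1}).$$
*If the $f_\theta$ are uniformly bounded, then also $\|f_\theta\|\lesssim\|f_\theta\|_n+\nu_n$.*

*(ii) Uniformly over $\|\delta_1\|,\|\delta_2\|\le1$,*
$$\langle D_n\delta_1,\varepsilon\rangle_n=O_p(\sqrt{N/n}),\qquad\langle D_n\delta_1,D_n\delta_2\rangle_n-\langle D_n\delta_1,D_n\delta_2\rangle=O_p(N/\sqrt n).$$

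*Proof.* (i) The set $\Theta_n$ is bounded and has dimension $O(N)$. So the family has an $n^{-3}$-net in the supremum norm with $\exp\{O(N\log n)\}$ members. For each member, the conditional sub-Gaussian bound and, in the bounded case, Bernstein's inequality give
$$|\langle f,\varepsilon\rangle_n|\le C\nu_n\|f\|_n,\qquad\|f\|^2\le2\|f\|_n^2+C\nu_n^2.$$
The failure probability is at most $\exp(-C'N\log n)$, where $C'\to\infty$ as $C\to\infty$. A union bound and $n^{-1}\sum|\varepsilon_i|=O_p(1)$ prove (i).

(ii) Let $\varphi_k$ be an orthonormal basis of the range of $D_n$. It has $O(N)$ members, and $\sup_t\sum_k|\varphi_k(t)|^2\lesssim N$ by (A.13). Hence
$$\mathbb E\sum_k\langle\varphi_k,\varepsilon\rangle_n^2\lesssim N/n,\qquad\mathbb E\sum_{k,k'}\big(\langle\varphi_k,\varphi_{k'}\rangle_n-\langle\varphi_k,\varphi_{k'}\rangle\big)^2\lesssim N^2/n.$$
Markov's inequality proves (ii). ∎

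**Proof of Theorem 4.1.** Write $\hat\theta_n-\theta_n=(\hat\xi,\hat g)$, with $\hat g=T\hat u$, and put $\hat\delta=(\hat\xi,\hat u)$. The minimizing property gives
$$\|\tilde m(\hat\theta_n)-m_0\|_n^2\le\|R\|_n^2+2\langle\tilde m(\hat\theta_n)-\tilde m(\theta_n),\varepsilon\rangle_n.\tag{A.15}$$
By Lemma 4, Lemma 6(i) applies to $f_\theta=\tilde m(\theta)-m_0$. It yields
$$\|\tilde m(\hat\theta_n)-m_0\|_n+\|\tilde m(\hat\theta_n)-m_0\|=O_p(\epsilon_n).\tag{A.16}$$
By Lemma 2 and (A.1), the function $W=m(\hat\theta_n)-m(\theta_n)$ satisfies $\|W\|=o_p(H^\kappa)$.

First, we prove consistency. Any sequence in $\mathcal B\times\mathcal A$ has a subsequence along which $\beta$ converges, the trajectory converges uniformly, and $\eta$ converges to a member of $\mathcal A$. The last convergence is weak-star if $\kappa=1$ and uniform if $\kappa=2$. In either case one may pass to the limit in the integral form of (1.2). By identifiability, $\hat\beta_n\to\beta_0$ and $\|X(\hat\theta_n)-X_0\|_\infty\to0$ in probability. If $\kappa=2$, also $\|\hat g\|_\infty=o_p(1)$.

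Second, we strengthen this convergence. Use (1.2) if $\kappa=1$, and $X''=F_t+F_xF+F_\eta\eta'$ if $\kappa=2$. In both cases,
$$W^{(\kappa)}=\Gamma\hat g^{(\kappa-1)}+o_p(1)\quad\text{uniformly on }[0,1].$$
Fix a point $t_\Delta$ in each knot interval $\Delta$. Since $\hat g^{(\kappa-1)}$ is bounded, $W$ differs on $\Delta$ by $o_p(H^\kappa)$, uniformly in $\Delta$, from a polynomial whose $\kappa$th derivative is $\Gamma(t_\Delta)\hat g^{(\kappa-1)}$. Apply the inverse inequality to these polynomials and sum over $\Delta$. As $|\Gamma|$ is bounded below,
$$\|\hat g^{(\kappa-1)}\|_2\lesssim H^{-\kappa}\|W\|+o_p(1)=o_p(1).$$
Thus $\|\hat g\|_2=o_p(1)$ in both cases, and $\|\hat\delta\|=o_p(1)$ by Lemma 4(i).

Third, put $\mathcal R=\tilde m(\hat\theta_n)-\tilde m(\theta_n)-D_n\hat\delta$. The second bound of Lemma 4(iii) and convexity of $\Theta_n$ give $\|\mathcal R\|_\infty=o_p(1)\|\hat\delta\|$. By (A.13), (A.16) and the first bound of Lemma 4(iii),
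$$\|\hat\delta\|=O_p(\epsilon_n),\qquad\|\mathcal R\|_\infty\lesssim H^{-\kappa}\|\hat\delta\|^2=o_p(H^{1/2})\|\hat\delta\|.\tag{A.17}$$

Finally, return to (A.15). Apply Lemma 6(ii) to $D_n\hat\delta$, and Lemma 6(i) to the family of Taylor remainders. Since $N/\sqrt n\to0$ and $\nu_nH^{1/2}=o(\sqrt{N/n})$,
$$\|\hat\delta\|^2=O_p\big(\epsilon_0^2+\sqrt{N/n}\,\|\hat\delta\|+\nu_n/n\big).$$
Thus $\|\hat\delta\|=O_p(\epsilon_0+\sqrt{N/n})$. The theorem follows from $\|\hat g\|_2\lesssim N\|\hat\delta\|$ and (A.2). ∎

**Proof of Theorem 4.2.** For $k<\kappa$, Lemma 4(i), the inverse inequality, (A.17) and (A.1) give
$$\|\hat g^{(k)}\|_\infty\lesssim H^{-k-3/2}\|\hat\delta\|=o_p(1).$$
By B1 and (A.2), $\hat\theta_n$ is an interior point of $\Theta_n$ with probability tending to one.

As is usual in sieve theory [Shen (1997)], we differentiate the criterion in approximately least favorable directions. Choose the nonrandom directions $\delta_1^*,\dots,\delta_d^*$ for which $D_n\delta_k^*$ is the $k$th column of $S_n^*$. They are bounded by (A.13). The normal equations in these directions are
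$$\langle S_n^*+\hat f,\ \varepsilon+R-D_n\hat\delta-\mathcal R\rangle_n=0,\tag{A.18}$$
where $\hat f$ has columns $\{D\tilde m(\hat\theta_n)-D_n\}\delta_k^*$. By Lemma 4(iii), $\|\hat f\|_\infty=O_p(H^{-\kappa}\epsilon_n)$.

By Lemma 6(i), (A.16) and (A.17), respectively, each of
$$\langle\hat f,\varepsilon\rangle_n,\qquad\langle\hat f,R-D_n\hat\delta-\mathcal R\rangle_n,\qquad\langle S_n^*,\mathcal R\rangle_n$$
is $O_p(H^{-\kappa}\epsilon_n^2)=o_p(n^{-1/2}+h^r)$.

Lemma 5, $\|R\|_\infty\to0$ and Chebyshev's inequality give
$$\langle S_n^*,\varepsilon\rangle_n=\langle S^*,\varepsilon\rangle_n+o_p(n^{-1/2}),\qquad\langle S_n^*,R\rangle_n=h^r\mathcal I\mathbf b+o_p(n^{-1/2}+h^r).$$
Since $S_n^*$ is orthogonal to $\mathcal K_n\mathbb U$, Lemma 6(ii) gives
$$\langle S_n^*,D_n\hat\delta\rangle_n=\langle S_n^*,S_n^*\rangle\hat\xi+O_p(N\epsilon_n/\sqrt n)=\{\mathcal I+o(1)\}\hat\xi+o_p(n^{-1/2}).$$
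Substitution in (A.18) proves (1.3). The central limit theorem then gives (i) and (ii). Part (iii) follows by passing to subsequences along which $\sqrt n\,h^r$ converges in $[0,\infty]$. ∎

**Proof of Theorem 4.3.** Put $\pi_n=N^{r+1}h^r\to0$. Assumption B5 entered only through Lemma 2, Lemma 3 and the construction of $T$. We replace these steps, using $h_j$ on step $j$ throughout.

Since $\varrho>r$, B1 gives $l\ge r$. Replacing $\eta$ on a step by its Taylor polynomial of degree $r-1$ changes the local error by $O(h_jh^r\|\eta^{(r)}\|_\infty)$, and (A.3) applies to that polynomial. On $\Theta_n$ we have $\|\eta^{(k)}\|_\infty\lesssim N^{k+1-\kappa}$ for $1\le k\le r$. So (P2) and $Nh\to0$ give
$$|\mathcal E_j(1)|\lesssim h_j\pi_nH^\kappa,\qquad\sup_\tau|\mathcal E_j(\tau)|\lesssim\pi_nH^\kappa.$$
This proves Lemma 2(i). For regular $\eta$, the derivatives up to order $r$ are bounded, so the numerical error is $O(h^r)$. This proves Lemma 2(ii). Together with (A.6), it bounds the left side of Lemma 3 by $O(h^r+\omega_n)$.

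In Lemma 4, take $Tu=u'$. The solver integrates polynomials of degree $r-1$ exactly over a full step, and those of degree $r-2$ exactly over part of a step. Taylor's formula and the inverse inequality give
$$\|J_hu'-u\|_\infty\lesssim h^r\big(\|u^{(r+1)}\|_1+\|u^{(r)}\|_\infty\big)\lesssim\pi_n\|u\|_1.$$
The proof of Lemma 4 goes through with $\pi_n\|u\|_1$ added to the right sides of (A.9) and of part (ii). Hence (A.13) is unchanged.

In Lemma 5, (A.14) acquires the extra term $\pi_n$, and $\pi_n\epsilon_0\lesssim h^r$ because $\varrho>r$. The bound on $H^{\varrho+1}\Lambda_n$ becomes $O(h^r+\omega_n)$. Thus $\|S_n^*-S^*\|\to0$ and $\langle S_n^*,R\rangle=O(h^r+\omega_n)$. The two preceding proofs now apply.

For the last assertion, $v=1/(2\varrho+3)<1/(2r+2)$. So $\sqrt n\,h^r\to0$ implies both $\pi_n\to0$ and B4. ∎

**Proof of Theorem 3.1.** Without $\eta$, Gronwall's inequality gives three facts on any grid: $\sup_\beta\|\tilde m(\beta)-m(\beta)\|_\infty\lesssim h^r$, the first two derivatives of $\tilde m$ in $\beta$ are bounded, and $D\tilde m(\beta_0)\to S$ uniformly.

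Lemma 6 holds with $N=1$. Inequality (A.15) and identifiability give consistency. Taylor's formula then gives $\hat\beta_n-\beta_0=O_p(h^r+\sqrt{\log n/n})$. With $R=m_0-\tilde m(\beta_0)$, the normal equations (A.18) reduce to
$$\mathcal I(\hat\beta_n-\beta_0)=\langle S,\varepsilon\rangle_n+\langle S,R\rangle+o_p(n^{-1/2}+h^r),$$
and $\langle S,R\rangle=O(h^r)$. On an equally spaced grid, (A.7) holds with error $O(h^{r+1})$ and has only terms of kind (a). Hence $\langle S,R\rangle=h^r\mathcal I\mathbf b+o(h^r)$. ∎

**Proof of Proposition 1.** For a smooth system $Z'=f(t,Z)$ with bounded Jacobian, let $A=f_Z$ along the solution, and let $e'=Ae+P$, $e(0)=0$. We can choose the system so that $e+Q\not\equiv0$.

- If $p\ge4$, take $Z'=Z$ and $Z(0)=1$. Then $(e+Q)(0)=-1/720$.
- If $p\le3$, then $Q=0$. Since the order is exactly $p$, some system has $P\ne0$ at its initial point. A cutoff away from that point makes its Jacobian bounded.

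Choose a smooth function $S_0$ with $S_0(0)=0$ and $\int S_0^T(e+Q)\ne0$. Consider the model
$$Z'=f(t,Z)+\beta\{S_0'(t)-A(t)S_0(t)\},\qquad U'=\eta,$$
with known initial values, $\theta_0=0$, $M=I$ and $\phi=1$. It is identifiable because $S_0'-AS_0\not\equiv0$. Also $\Gamma=(0,1)^T$ and $S^*=(S_0^T,0)^T$, so B2 holds. By (2.3),
$$\mathbf b=-\|S_0\|^{-2}\int_0^1S_0^T(e+Q)\,dt\ne0.\qquad∎$$
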